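# Echo Gossip: Exact One-Hop Mixing with Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In index-free gossip, matched nodes average their states on a public subspace. For coordinate subspaces, Zhang et al. (2026) determined the best one-round contraction per transmitted scalar. We determine, up to constant factors, the cost of exact consensus when the subspaces need not be coordinate-aligned. For any $N\ge2$ fully connected nodes and any dimension $d\ge2$, a deterministic schedule of equal-weight pair averages reaches the exact mean with $O(Nd)$ scalars. With $q$ values per active link, it takes $O(d/q+\log N)$ rounds. Both orders are optimal and match all-reduce, although the nodes store only their current states and every step is an average-preserving orthogonal projection. Coordinatewise gossip with nonnegative doubly stochastic weights needs at least $Nd\log_2N$ scalars. The result is asymptotic, and its constants are very large.

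## 1 Introduction

Let the rows of $X_t\in\mathbb R^{N\times d}$ be the states of $N$ nodes. The edge-local mixing step of ZO-COSMO (Zhang et al., 2026) is

$$X_{t+1}=X_t-\frac12\sum_{e\in M_t}L_eX_tP_{e,t},\tag{1}$$

where $M_t$ is a matching, $L_{\{i,j\}}=(e_i-e_j)(e_i-e_j)^\top$, and $P_{e,t}$ is a public coordinate projector. Their Theorem 3 shows that a round sending $C$ scalars cannot guarantee to remove more than a fraction $C/(2d(N-1))$ of the disagreement energy. Random perfect matchings attain this bound. Repeating them reduces the energy to a fraction $\varepsilon$ with $O(Nd\log(1/\varepsilon))$ scalars.

A public direction needs no more metadata than a public coordinate, so $P_{e,t}$ could be any orthogonal projector. This gains nothing in one round, because the bound is a trace inequality. Over several rounds, however, the projectors need not commute. This raises a question:

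> ***Can noncommuting masks remove all disagreement for a constant multiple of the cost of removing half?***

Two known barriers suggest otherwise. Equal-weight scalar gossip terminates only when $N$ is a power of two, and it then needs $N\log_2N$ transmissions (Shi et al., 2016). We show that both barriers disappear once each node holds two coordinates.

### 1.1 Contributions

- **Optimal exact mixing.** For all $N,d\ge2$, exact consensus under (1) costs $\Theta(Nd)$ scalars and $\Theta(d/q+\log N)$ rounds. One schedule attains both (Theorem 1).
- **Separation from coordinatewise gossip.** The scalar cost is smaller, by a factor of order $\log N$, than that of every coordinatewise schedule with nonnegative doubly stochastic weights (Proposition 1).
- **Tolerance of lost exchanges.** Skipping $f$ scalar exchanges preserves the mean. After a public random relabeling, it leaves at most a fraction $f/((N-1)d)$ of the disagreement in expectation (Proposition 2).

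## 2 Related Work

**Finite-time consensus.** Hypercube gossip (Shi et al., 2016) and one-peer exponential graphs (Ying et al., 2021) average exactly when $N$ is a power of two. The Base-$(k+1)$ graphs of Takezawa et al. (2023) cover every $N$ by using unequal weights, and Nguyen et al. (2023) study further families. All are subject to Proposition 1, whose entropy method is standard for repeated averages (Movassagh et al., 2022). All-reduce attains the orders in Theorem 1 with small constants (Thakur et al., 2005). It accumulates and copies partial sums, which (1) does not permit.

**Gossip along directions.** PowerGossip applies low-rank projections to differences between neighbors (Vogels et al., 2020). Rostami and Kia (2026) transmit one inner product with a public random direction. These methods converge asymptotically. We use the same kind of message and coordinate the directions over time to obtain exact cancellation.

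**Tools.** Turning a vector by many nearby projections is the Zeno dragging effect (Aharonov and Vardi, 1980). Our graphs use the powering and replacement-product recursion of Reingold et al. (2002). The inversion follows the pattern of a multigrid V-cycle and of Spielman's (1996) linear-size circuits. The norm bookkeeping comes from block encodings (Gilyén et al., 2019), and running a computation backward is Bennett's (1973) idea. The work here is to invert an expander's difference operator exactly with linearly many contractive gates, and to realize those gates by pair averages.

## 3 Algorithm

Take $d=2$, and call the two coordinates *data* and *helper*. Averaging along a direction projects the difference of two states onto a line. Successive projections onto the lines at $45^\circ,90^\circ,135^\circ,180^\circ$ multiply a data difference by $-1/4$. Pair averages can therefore turn a difference, move it through the helper, and reverse its sign.

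Echo Gossip uses this to compute with disagreement. A *register* is a pair of nodes whose data difference stores a number. Algorithm 1 averages the data $x$ of an active set, using other nodes as registers. Below, $J$ is the averaging matrix, $\Pi=I-J$, and $Z$ is one sweep of ordinary gossip over four fixed matchings.

**Algorithm 1: Echo Gossip Core**

**Input:** an active set, four matchings on it, a pool of registers, and an absolute constant $m$.

1. Clear all registers.
2. For $j=1,\dots,m$, perform one sweep and transfer the removed differences into registers. From them, compute a fixed multiple of $\Pi Z^{j-1}x$.
3. Combine these $m$ arrays into $2\Pi Z^mx$ and clear the other registers.
4. Multiply this array by $-1/4$.
5. Repeat all exchanges of lines 1–3 in reverse order.

Reversal transposes the operator, so the active nodes finish with

$$(Z^m)^\top\bigl(Z^mx-\Pi Z^mx\bigr)=Jx.\tag{2}$$

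Every line consists of steps of the form (1). A bounded number of calls, followed by $O(N)$ further exchanges, averages the whole network.

## 4 Theoretical Analysis

We first fix the cost model, then give the coordinatewise barrier and the optimal bounds. Arithmetic is exact, and any two nodes may be matched.

### 4.1 Notation

The matrices $J$ and $\Pi$ take their size from context. An *exchange* between $i$ and $j$ along a unit vector $u$ keeps $x_i+x_j$ and replaces $x_i-x_j$ by $(I-uu^\top)(x_i-x_j)$. It costs two scalars and is an orthogonal projection of $\mathbb R^{N\times d}$. A rank-$k$ projector in (1) amounts to $k$ commuting exchanges. All implied constants are absolute.

### 4.2 Communication Accounting

**Definition 1.** A *rank-$q$ protocol* is a public, state-independent sequence of $T$ rounds (1), with orthogonal projectors of rank at most $q$. Its cost is $C=2\sum_{t,e}\operatorname{rank}P_{e,t}$. It is *exact* if $X_T=JX_0$ for every $X_0$.

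For comparison, a *coordinatewise protocol* multiplies each column of $X_t$ by a nonnegative doubly stochastic matrix in each round. It pays one scalar per positive off-diagonal entry. The matrices are state-independent and may have any joint distribution across columns and rounds.

**Proposition 1.** *If a coordinatewise protocol satisfies $\mathbb E\|\Pi X_T\|_F^2\le\varepsilon\|\Pi X_0\|_F^2$ for all $X_0$, its expected cost is at least*

$$Nd\log_2\frac{N}{1+(N-1)\varepsilon}.$$

*Proof.* Appendix A.8. ∎

After a change of basis, this also covers (1) whenever all the projectors commute.

### 4.3 Exact Mixing

**Theorem 1.** *For all $N\ge2$, $d\ge2$ and $1\le q\le d$, there is a deterministic exact rank-$q$ protocol with*

$$C=O(Nd),\qquad T=O(d/q+\log N).$$

*Each transmitted scalar involves at most two coordinates of the sender's current state. Conversely, every exact rank-$q$ protocol satisfies*

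$$C\ge2(N-1)d,\qquad T\ge\max\left\{\frac{2(N-1)d}{Nq},\ \log_2N\right\}.$$

*Proof.* Appendices A.1–A.7. ∎

The condition $d\ge2$ is necessary by Proposition 1. In terms of the optimal one-round contraction $\gamma_\star=qN/(2d(N-1))$ of Zhang et al., exact consensus takes $\Theta(1/\gamma_\star+\log N)$ rounds.

**Remark 1.** In global-support ZO-COSMO with $q\ge2$ and a common initialization, apply Theorem 1 to the active coordinates after each query. The nodes then agree after every iteration, so the network term in Theorem 4 of Zhang et al. vanishes. Each iteration uses $O(\log N)$ matching rounds and $O(q)$ scalars per node on average. Exact coordinatewise mixing needs at least $q\log_2N$.

### 4.4 Lost Exchanges

**Proposition 2.** *Relabel an exact protocol by a uniform permutation of the nodes and an independent uniform signed permutation of the coordinates. Suppose $f$ exchanges are skipped by both endpoints, at positions in the schedule independent of the relabeling. Then $JX_T=JX_0$ and*

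$$\mathbb E\|\Pi X_T\|_F^2\le\frac{f}{(N-1)d}\,\|\Pi X_0\|_F^2 .$$

*Proof.* Appendix A.9. ∎

For the protocol of Theorem 1, a loss probability $p$ per exchange thus leaves an $O(p)$ fraction of the disagreement, uniformly in $N$ and $d$.

## 5 Conclusion

Noncommuting masks leave the one-round contraction bound unchanged, but they lower the cost of exact consensus from order $Nd\log N$ to order $Nd$. The constants in our construction are astronomical, so it gives no saving at realistic network sizes. The best constant, and the optimal cost on a prescribed sparse graph, remain open.

## A Proofs

### A.1 Proof Structure

Through Appendix A.6, we take $d=2$ and identify $\mathbb R^2$ with $\mathbb C$. The real part is the data and the imaginary part is the helper. An exchange keeps the sum of two states and projects their difference onto a public line through the origin.

A *layer* is a set of exchanges on disjoint pairs. A protocol on $N$ nodes is *tapered* if its layers can be labeled by integers $0\le k\le\lceil\log_2N\rceil$ so that each label occurs $O(1)$ times and a layer labeled $k$ involves $O(2^k)$ nodes. Such a protocol has $O(N)$ exchanges. A concatenation of boundedly many tapered protocols is tapered.

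Appendices A.2–A.3 build operations on registers. Appendix A.4 uses them to recover disagreement from edge differences. Appendices A.5–A.6 give an exact tapered protocol, and Appendix A.7 runs copies of it on all coordinate pairs.

### A.2 Elementary Routines

**Lemma 1.** *For every line through the origin and every $\mu\in\mathbb C$ with $|\mu|<1$, some finite product of projections onto lines acts on that line as multiplication by $\mu$.*

*Proof.* Write $\mu=|\mu|e^{\mathrm i\theta}$. Projecting onto $k$ lines, each turned by $\theta/k$ from the last, multiplies by $\cos^k(\theta/k)e^{\mathrm i\theta}$. Choose $k$ with $\cos^k(\theta/k)>|\mu|$. Projecting onto a line at angle $\phi$ from the current one and then back supplies any further factor $\cos^2\phi\in[0,1]$. ∎

To *flatten* a set of 2, 4 or 8 nodes is to average its helper values by hypercube gossip. A *routine* is a fixed sequence of exchanges on such a set that begins and ends by flattening it. Routines have three properties.

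- **(R1)** The output data are a linear function of the input data alone. After the first flattening, the helper contributes a common vector that every exchange fixes.
- **(R2)** A helper that starts in consensus ends at the same value, because its sum is conserved and the routine ends by flattening.
- **(R3)** The reversed sequence is a routine whose matrix on the data is the transpose, because exchanges are symmetric operators.

**Shrink.** Flatten a pair, project its difference onto the line at angle $\phi$, and flatten again. This multiplies the data difference by $\cos^2\phi$ in three exchanges.

**Transfer.** Let $(i,j)$ and $(k,l)$ be disjoint ordered pairs, and let $\delta$ be the data difference of $(i,j)$.

1. Flatten the four nodes and average the data of $k$ and $l$.
2. Project $x_i-x_j$ onto the lines at $45^\circ$ and $90^\circ$. It becomes $\mathrm i\delta/2$.
3. Average the helper on $\{i,k\}$ and on $\{j,l\}$. Now $x_k-x_l=\mathrm i\delta/4$.
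4. Project $x_k-x_l$ onto the lines at $45^\circ$ and $0^\circ$, and flatten.

The data difference of $(i,j)$ is now $0$, and that of $(k,l)$ is $\delta/8$. Each pair keeps its data sum.

### A.3 Gates

A *register* is an ordered pair of nodes, and distinct registers are disjoint. Its *value* and its *sum* are its data difference and data sum, each divided by $\sqrt2$. These are orthonormal coordinates. To *clear* a register is to average its data.

**Lemma 2.** *Let $\Gamma\in\mathbb R^{2\times2}$ have operator norm less than one. There is a routine on four registers that applies $\Gamma$ to two of the values and clears the other two. Its output sums depend only on its input sums, and they are unchanged if the input sums are equal.*

We call this routine a *gate*. Its length depends only on $\Gamma$.

*Proof.* Let $\xi$ and $\sigma$ be the complex difference and sum of a register, divided by $\sqrt2$. We use two moves.

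- **(a)** An exchange inside a register projects $\xi$ onto a line and fixes $\sigma$.
- **(b)** For two registers, perform the same exchange between their first nodes and between their second nodes. This fixes $\xi+\xi'$ and projects $\xi-\xi'$ onto a line. It acts on $\sigma,\sigma'$ in the same way.

Flattening and clearing consist of such moves. The $\xi$'s and the $\sigma$'s evolve separately, and equal $\sigma$'s stay fixed. Any routine made of these moves therefore has the stated effect on sums.

Consider those routines that clear the two scratch registers at the start and at the end. Let $\mathcal S$ be the set of matrices they apply to the other two values. It is closed under products. By Lemma 1, it contains the diagonal matrices with entries in $(-1,1)$ and the matrices

$$U_\lambda=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad 0<\lambda<1.$$

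*Density.* An *ideal move* rotates some $\xi$, or rotates some $\xi-\xi'$ while fixing $\xi+\xi'$. It is allowed when the rotated quantity lies on a line that does not depend on the input. Lemma 1 approximates each ideal move to any relative accuracy. Actual moves are nonexpansive, so the errors along a finite sequence at most add. Hence every real matrix produced by ideal moves lies in the closure $\overline{\mathcal S}$.

Start from real values $(y,0,z)$, with a scratch register in the middle. Rotating the difference of the first two entries by $90^\circ$ turns them into $(1\pm\mathrm i)y/2$. Rotating each to the real axis gives

$$\Bigl(\frac y{\sqrt2},\frac y{\sqrt2},z\Bigr)=s\,(1,1,1)+\tau\,(1,1,-2),\qquad s=\frac{\sqrt2y+z}3,\quad\tau=\frac{y/\sqrt2-z}3 .$$

Since $\tau$ is real, all pairwise differences of $s\mathbf 1+\tau v$ lie on public lines whenever $v\in\mathbb C^3$ is public. With $w=1+\mathrm i\sqrt2$, move $v$ through

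$$(1,1,-2)\to(1,\mathrm i\sqrt2,-w)\to(w,0,-w)\to(-w,0,w)\to(-1,-\mathrm i\sqrt2,w)\to(-1,-1,2).$$

Each arrow changes two entries and preserves their sum and the modulus of their difference, so it is an ideal move. The first two values are again equal and real, and we undo the initial splitting. The resulting map is $(y,z)\mapsto(\sqrt2(s-\tau),\,s+2\tau)$, with matrix

$$G=\frac13\begin{pmatrix}1&2\sqrt2\\2\sqrt2&-1\end{pmatrix}.$$

The rotation $G\operatorname{diag}(1,-1)\in\overline{\mathcal S}$ has trace $2/3$, which is not an algebraic integer. It therefore has infinite order, and its powers are dense among rotations. Thus $\overline{\mathcal S}$ contains all orthogonal matrices and, by the singular value decomposition, all contractions.

*Exactness.* Let $\mathcal O\subset\mathcal S$ consist of the products $D_1U_\lambda D_2$, where $D_1,D_2$ are diagonal and their diagonal entries and $\lambda$ lie in $(1-\eta,1)$. Let $l_{ij}$ be the logarithms of the entries of such a product. Varying $D_1,D_2$ moves $l$ in all three directions that fix $l_{11}+l_{22}-l_{12}-l_{21}$. That combination equals $2\log\frac{1+\lambda}{1-\lambda}$, which has nonzero derivative. The parametrization is thus a submersion, and $\mathcal O$ is open.

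Suppose $\Gamma$ is invertible. For small $\eta$, the set $\{O^{-1}\Gamma:O\in\mathcal O\}$ is a nonempty open set of contractions, so it meets $\mathcal S$. Hence $\Gamma\in\mathcal O\mathcal S\subset\mathcal S$. By the singular value decomposition, a singular $\Gamma$ is a product of two invertible matrices and one diagonal matrix, all of norm less than one. So it also lies in $\mathcal S$. ∎

### A.4 Recovering Disagreement from Edge Differences

**The graphs.** Let $\Lambda=\{1,2,3,4\}\times\{0,1\}$, $r=288^2$, $\Omega=\Lambda^r$ and $K=|\Omega|=8^r$. We use the following case of Theorem 1.2 of Marcus et al. (2015): on any even number of points, there are three perfect matchings whose adjacency matrices $h_1,h_2,h_3$ have a sum with second largest eigenvalue below $2\sqrt2$. Fix such matchings on $\Omega$.

We define sets $V_\ell$ of size $K^\ell$, each with four permutation matrices satisfying $\pi_a^2=I$. The set $V_0$ is a point. Given $V=V_\ell$, put $\pi_{(a,\epsilon)}=\pi_a^\epsilon$, and for a word $\omega=\lambda_1\cdots\lambda_j$ over $\Lambda$ put $\pi_\omega=\pi_{\lambda_j}\cdots\pi_{\lambda_1}$. The reversed word $\bar\omega$ satisfies $\pi_{\bar\omega}=\pi_\omega^{-1}$.

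Let $V_{\ell+1}=\Omega\times V$, and write its vectors as $x=(x_\omega)_{\omega\in\Omega}$ with $x_\omega\in\mathbb R^V$. Its four involutions are

$$\pi'_a=h_a\otimes I\quad(a\le3),\qquad(\pi'_4x)_\omega=\pi_\omega x_{\bar\omega}.$$

At each level, define

$$Q_a=\frac{I-\pi_a}2,\qquad Bx=\Bigl(\frac{Q_ax}2\Bigr)_{a=1}^4,\qquad W=I-B^\top B=\frac18\sum_{\lambda\in\Lambda}\pi_\lambda .$$

Primes denote these objects at the next level.

**Short maps.** An *array* is an element of $\mathbb R^{V_\ell}$. A linear map between tuples of arrays, defined for each $\ell$, is *short* if it is a product of permutations of entries and of matrices $\Gamma\otimes I_{V_\ell}$ with $\|\Gamma\|\le1$. The matrices $\Gamma$ may be rectangular. They and the number of factors must not depend on $\ell$. A map $F$ has *gain* $c$ if $F/c$ is short.

Products and direct sums of short maps are short. Gains add under sums. To see this, let $F,F'$ have gains $c,c'$, and let $\theta=c/(c+c')$. Split the input with weights $\sqrt\theta$ and $\sqrt{1-\theta}$, apply $F/c\oplus F'/c'$, and merge with the same weights. The result is $(F+F')/(c+c')$. In particular, $Q_a$ and $I-Q_a=(I+\pi_a)/2$ are short.

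**Lemma 3.** *A map of gain $1/2$ can be applied to register values by gates, using $O(1)$ layers and $O(K^\ell)$ registers. The constants depend on the map but not on $\ell$.*

*Proof.* Permutations only rename registers. Pad with zero arrays so that all matrices $\Gamma$ are square. By the singular value decomposition and Givens rotations, each is a product of contractions acting on at most two arrays. Suppose there are $s\ge1$ such factors in total. Multiply each by $2^{-1/s}$, including on the arrays it leaves idle. Each factor is now a parallel application of gates from a fixed finite list, and the product has acquired the factor $1/2$. ∎

The next lemma supplies the amplification that offsets this loss.

**Lemma 4.** *There is a short map $E$ such that, for all $y\in\mathbb R^V$,*

$$E\Bigl(\bigl(K^{-1/2}(\pi_\omega y-y)\bigr)_{\omega\in\Omega}\Bigr)=\sqrt r\,BW^ry .$$

*Proof.* Suppose we hold $\zeta_\omega=8^{-j/2}(\pi_\omega y-c)$ for $\omega\in\Lambda^j$, where $c\in\mathbb R^V$ does not depend on $\omega$. Initially $j=r$ and $c=y$.

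Write $\omega=\nu\lambda$ with last letter $\lambda$. The mean of $\pi_\nu$ over $\nu\in\Lambda^{j-1}$ is $W^{j-1}$. For each $\lambda$, replace $(\zeta_{\nu\lambda})_\nu$ by its sum divided by $8^{(j-1)/2}$, together with its deviations from its mean. This is an isometry, and it produces

$$s_\lambda=8^{-1/2}(\pi_\lambda W^{j-1}y-c),\qquad f_{\nu\lambda}=8^{-j/2}\pi_\lambda(\pi_\nu y-W^{j-1}y).$$

From these arrays, form

$$\frac{s_{(a,0)}-s_{(a,1)}}{\sqrt2}=(BW^{j-1}y)_a,\qquad 8^{-1/2}\sum_\lambda\pi_\lambda f_{\nu\lambda}=8^{-(j-1)/2}(\pi_\nu y-W^{j-1}y).$$

Both maps are short, and they act on disjoint arrays. The second output has the assumed form with $j-1$ in place of $j$. Iterating gives a short map with output $(BW^jy)_{j=0}^{r-1}$.

Let $Sy=(y/2)_{a=1}^4$ and $\mathcal Q=\bigoplus_aQ_a$. Then $S$ is an isometry, $\mathcal Q$ is an orthogonal projector, and $B=\mathcal QS$. The map $\widetilde W=\mathcal Q(I-SS^\top)$ is short and satisfies $\widetilde WB=B-BB^\top B=BW$. One further short map therefore gives

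$$r^{-1/2}\sum_{j=0}^{r-1}\widetilde W^{\,r-j}BW^jy=\sqrt r\,BW^ry.\qquad∎$$

**Lemma 5.** *At every level $\ell$ there is a matrix $R$ with $RB=\Pi$ such that $R/400$ is computed by a tapered protocol of gates on $O(K^\ell)$ registers.*

*Proof.* At level zero, take $R=0$. Suppose $R$ is given at level $\ell$. Let $\iota y=(K^{-1/2}y)_{\omega\in\Omega}$, which is an isometry. For $x\in\mathbb R^{V_{\ell+1}}$, put

$$y=\iota^\top x,\qquad x^\circ=x-\iota y,\qquad g=B'x=(g_H,g_4),$$

where $g_H$ collects the first three components.

We have $g_H=(B_H\otimes I)x$, where $B_H=((I-h_a)/4)_{a\le3}$ annihilates constants and

$$B_H^\top B_H=\frac{3I-h_1-h_2-h_3}8\succeq\frac{3-2\sqrt2}8\,\Pi\succeq\frac{\Pi}{49}.$$

So the pseudoinverse map $\Theta_1g=(B_H^+\otimes I)g_H$ has gain $7$ and returns $x^\circ$.

Since $(\pi_4'-I)x=-4g_4$, the map $\Theta_2g=-4g_4-(\pi'_4-I)\Theta_1g$ has gain $18$ and returns

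$$\Theta_2g=(\pi'_4-I)\iota y=\bigl(K^{-1/2}(\pi_\omega y-y)\bigr)_\omega .$$

In particular, $\iota^\top\Theta_2g=W^ry-y$. Define

$$\Phi=\Theta_1-\iota\iota^\top\Theta_2,\qquad\Psi=r^{-1/2}E\Theta_2,\qquad R'=\Phi+\iota R\Psi .$$

The gains of $\Phi$ and $\Psi$ are $25$ and $18/288=1/16$. By Lemma 4 and $RB=\Pi$,

$$R'B'x=x^\circ+\iota(y-W^ry)+\iota\Pi W^ry=x^\circ+\iota\Pi y=\Pi x .$$

To compute $R'/400$, proceed in three stages.

1. Apply $g\mapsto\frac14(\Phi g/25,\,16\Psi g)=(\Phi g/100,\,4\Psi g)$.
2. Apply $R/400$ recursively to the second component, leaving the first untouched.
3. Apply $(a,b)\mapsto(a+\iota b)/4$.

The output is $R'g/400$. Stages 1 and 3 have gain $1/2$, so Lemma 3 implements them in $O(1)$ layers on $O(K^\ell)$ registers. Label these layers $\log_2K^\ell$. There is one recursive call per level, so the protocol is tapered and the register counts sum geometrically. ∎

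### A.5 Analysis of Algorithm 1

**Lemma 6.** *There is an integer constant $c_0\ge1$ with the following property. Given $n=K^\ell$ active nodes and a disjoint pool of $c_0n$ nodes, a tapered protocol replaces the active data by their mean. If the pool data start in consensus, they end unchanged.*

*Proof.* Pair the pool into registers and clear them. Identify the active set with $V_\ell$, and let $x$ be its data.

A *sweep* takes $a=1,\dots,4$ in turn and performs a transfer from each pair swapped by $\pi_a$ to a fresh register. The active data become $x^{(a)}=(I-Q_a)x^{(a-1)}$, with $x^{(0)}=x$. Write $Zx=x^{(4)}$.

The register of the pair $(i,j)$ receives the value $(Q_ax^{(a-1)})_i/(4\sqrt2)$. Apply the gate $(z,z')\mapsto(z,-z)/\sqrt8$ to it and a fresh register, and use cleared registers for the fixed points of $\pi_a$. This yields the arrays $p_a=Q_ax^{(a-1)}/16$.

Since $x=x^{(a-1)}+\sum_{b<a}Q_bx^{(b-1)}$ and $Q_a^2=Q_a$,

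$$(Bx)_a=8\,Q_a\sum_{b\le a}p_b .$$

The $4\times4$ partial-sum matrix has norm at most $4$, so this map has gain $32$. Lemma 3 computes $Bx/64$, and Lemma 5 then computes $\beta\Pi x$ with $\beta=1/25600$.

Perform $m=(4/\beta)^2$ sweeps with separate registers, obtaining $z_j=\beta\Pi Z^{j-1}x$ for $1\le j\le m$. The matrix $Z$ is short and commutes with $\Pi$. By Lemma 3, gates compute

$$\frac1{2\sqrt m}\sum_{j=1}^mZ^{m-j+1}z_j=2\Pi Z^mx .$$

Clear all other registers. This completes lines 1–3, using $O(n)$ registers.

Split the data space orthogonally into two blocks: the active data together with the register values, and the register sums. Every transfer, gate and clearing acts separately on these blocks. On the first block, lines 1–3 act as

$$\mathcal F(x,z,z_{\rm other})=(Z^mx,\ 2\Pi Z^mx,\ 0),$$

where $z$ is the output array. By (R3), the reversed sequence acts as

$$\mathcal F^\top(x,z,z_{\rm other})=\bigl((Z^m)^\top(x+2\Pi z),\ 0,\ 0\bigr).$$

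Between the two, gates multiply the output array by $-1/4$. The final active data are given by (2), because $Z$ is doubly stochastic. All register values end at zero.

Suppose the pool data start in consensus. The register sums are then equal, and every forward operation fixes them. So does every reversed operation, since a contraction and its transpose have the same fixed vectors. The pool data are therefore restored. The protocol is tapered because $m$ is constant. ∎

### A.6 Arbitrary Network Size

**Lemma 7.** *For $d=2$ and every $N\ge2$, there is an exact tapered protocol.*

*Proof.* We first average the data on any set of $2^p\le N$ nodes, using only those nodes. If $2^{p-1}<c_0$, hypercube gossip takes $O(1)$ layers. Otherwise, let $n$ be the largest power of $K$ with $c_0n\le2^{p-1}$. Split the set into two halves, and split each half into groups of size $n$. The number of groups in a half is a power of two smaller than $c_0K$.

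Average each group of the first half by Lemma 6, with the pool in the second half. Then combine the groups by $O(1)$ hypercube layers. The first half is now in consensus. Repeat with the halves interchanged, which leaves the data of the first half unchanged by Lemma 6. One matching between the halves completes the average.

Now let $2^p\le N<2^{p+1}$. Average the first $2^p$ nodes, and then the last $2^p$. The data are constant on the first $N-2^p$ nodes and constant on the rest. They therefore equal $\bar x\mathbf 1+\tau v$, where $\bar x$ is the mean, $\tau$ is an unknown real number, and $v$ is a public vector with zero sum.

Consider any set $U$ with $|U|\ge2$ on which $v$ sums to zero. Arrange it cyclically and consider its windows of length $\lfloor|U|/2\rfloor$. Their $v$-sums add to zero. Either one of these sums is zero, or two consecutive windows have sums $s,s'$ of opposite signs, named so that $|s|\le|s'|$.

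In the latter case, the window with sum $s'$ is obtained from the other by replacing a node $i$ with a node $j$. Shrink the pair $(i,j)$ by the factor

$$\lambda=\frac{|s'|-|s|}{|s'|+|s|}\in[0,1).$$

This updates $v$ publicly and changes $s$ to $\frac{s+s'}2+\lambda\frac{s-s'}2=0$.

In both cases, $U$ splits into two zero-sum sets whose sizes differ by at most one. Start from the whole network and recurse in parallel. Depth $k$ uses at most $2^k$ shrinks, and after $\lceil\log_2N\rceil$ levels we have $v=0$. This stage is tapered, and the data are now exactly averaged.

Finally, repeat the whole protocol with the two coordinates interchanged. Every operation is a routine or an average of the data alone. By (R2), the coordinate already averaged ends in the same consensus. ∎

### A.7 Proof of Theorem 1

*Upper bounds.* Form $\lfloor d/2\rfloor$ disjoint coordinate pairs, and group them into $b=\lceil\lfloor d/2\rfloor/q\rceil$ bundles of at most $q$ pairs. All pairs in a bundle run the protocol of Lemma 7 simultaneously. Their directions are orthogonal, so each active edge uses a projector of rank at most $q$. The total cost is $O(Nd)$.

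It remains to schedule the bundles. Number the nodes of the planar protocol in order of the smallest label of a layer in which they occur. A layer labeled $k$ then involves only the first $s_k$ nodes, where $s_k\le N$ and $s_k=O(2^k)$. For $0\le j<b$, let bundle $j$ shift all node numbers cyclically by $\lfloor jN/b\rfloor$.

The points $jN/b$ are equally spaced modulo $N$, so each node lies in at most $\lceil s_kb/N\rceil$ of the shifted intervals. The $b$ copies of a layer thus form a multigraph of maximum degree at most $\lceil s_kb/N\rceil$. Greedy edge coloring splits it into at most twice that many matchings. Exchanges from the copies of one layer commute, so this splitting does not change the result. Summing over layers gives

$$T=O\Bigl(\sum_{k=0}^{\lceil\log_2N\rceil}\bigl(1+2^kb/N\bigr)\Bigr)=O(\log N+d/q).$$

If $d$ is odd, run the planar protocol once more on coordinates $d-1$ and $d$. This adds $O(N)$ scalars and $O(\log N)$ rounds.

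*Lower bounds.* Each exchange differs from the identity by a rank-one operator. A product of $C/2$ exchanges therefore differs from the identity by rank at most $C/2$. For an exact protocol this difference is $X\mapsto\Pi X$, which has rank $(N-1)d$. Hence $C\ge2(N-1)d$.

A round sends at most $Nq$ scalars, which gives the first bound on $T$. After $T$ matchings, a node depends on at most $2^T$ initial states, which gives the second. ∎

### A.8 Proof of Proposition 1

For a stochastic matrix $F$, let $H_i(F)$ be the entropy of row $i$ in bits. Let $A$ be nonnegative and doubly stochastic, with $c_i$ positive off-diagonal entries in row $i$. The entropy bound for mixtures gives

$$H_i(AF)\le\log_2(1+c_i)+\sum_jA_{ij}H_j(F).$$

Since $\log_2(1+c_i)\le c_i$ and the columns of $A$ sum to one, a step raises the total row entropy by at most its cost.

Let $F_k$ be the full product applied to coordinate $k$, and let $C$ be the expected cost. Then $\mathbb E\sum_{k,i}H_i(F_k)\le C$. A probability vector with entropy $H$ has squared norm at least $2^{-H}$, so Jensen's inequality yields

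$$\mathbb E\sum_k\|F_k\|_F^2\ge Nd\,2^{-C/(Nd)}.$$

Summing the hypothesis over the $Nd$ standard basis inputs gives $\mathbb E\sum_k\|\Pi F_k\|_F^2\le\varepsilon(N-1)d$. Since $\|F_k\|_F^2=1+\|\Pi F_k\|_F^2$, we obtain $N2^{-C/(Nd)}\le1+(N-1)\varepsilon$, which is the claim. ∎

### A.9 Proof of Proposition 2

Every exchange preserves the mean. On the space of centered matrices, the full protocol is the zero operator. Omitting one exchange changes the product by rank at most one. The operator $\mathcal T$ with $f$ omissions therefore has rank at most $f$ and norm at most one on this space, so $\operatorname{tr}(\mathcal T^\top\mathcal T)\le f$.

Relabeling the protocol is equivalent to relabeling its input and output. Let $Y$ be the relabeled copy of $\Pi X_0$. The random signs remove correlations between its columns, and the permutations give

$$\mathbb E[Y_{ik}Y_{jl}]=\delta_{kl}\,\Pi_{ij}\,\frac{\|\Pi X_0\|_F^2}{(N-1)d}.$$

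Conditioning on the skipped positions, we conclude that

$$\mathbb E\|\mathcal TY\|_F^2=\operatorname{tr}(\mathcal T^\top\mathcal T)\,\frac{\|\Pi X_0\|_F^2}{(N-1)d}\le\frac{f}{(N-1)d}\,\|\Pi X_0\|_F^2.\qquad∎$$
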